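# Feature Subsampling Strictly Improves Greedy Model Search in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the feature subsampling used by random forests improves a greedy search when the features are not orthogonal. We study ensembles of randomized forward selection under a Gaussian design, with the numbers of features and steps proportional to the sample size and a positive fraction of null features. For every signal to noise ratio and every subsampling rate $\gamma\in(0,1)$, we prove that the ensemble has smaller training error and smaller fixed design prediction error than forward selection. The margin is a constant that does not vanish as $\gamma$ approaches one. The degrees of freedom of the two methods agree to first order, and two base learners already give an improvement. The reason is that subsampling has no first order effect on the accuracy of a greedy path, while the search amplifies it until two paths on the same data differ in a positive fraction of their features. Under an orthogonal design this amplification is absent and the gain tends to zero.

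## 1 Introduction

A random forest (Breiman, 2001) averages trees whose splits are chosen greedily among $m$ features drawn at random from the $p$ available. Hiding features from a greedy search makes its individual decisions worse, so it is natural to expect a tradeoff between the accuracy and the diversity of the base learners.

Mentch and Zhou (2020) described this tradeoff as regularization. In their experiments, subsampling lowers the degrees of freedom and helps mainly at low signal to noise ratio (SNR). They also proposed ensembles of randomized forward selection (FS) as a linear model counterpart of forests. When the feature subsets do not depend on the response, the connection with ridge regression is well understood (LeJeune et al., 2020; Patil and LeJeune, 2024). For greedy learners, experiments suggest further benefits that shrinkage does not explain (Curth et al., 2024; Liu and Mazumder, 2025).

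The closest work to ours is that of Chen, Klusowski, Tan and Yu (2025), who analyzed ensemble forward selection (EFS) under an orthogonal design. They showed that a suitably chosen $m<p$ lowers the expected training error. It also lowers the prediction error if the degrees of freedom of FS are concave in the number of steps, a condition they verified for weak signals. For nonorthogonal designs they gave noiseless constructions and simulations, and they identified orthogonality as the main limitation of the theory. Since then, Ma and Sun (2026) have bounded the sensitivity of such ensembles to the removal of a feature. Tiomoko (2026) has studied high dimensional boosting with randomized linear learners, and greedy selection over a fixed number of rounds. These results do not compare the errors of EFS and FS when each selection reorders the remaining features.

We make this comparison for a Gaussian design with $n$, $p$ and the number of steps $k$ proportional, and with $m/p\to\gamma\in(0,1)$. Our results are as follows.

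- A single randomized path has the same limiting training error, prediction error and normalized degrees of freedom as FS.
- Two randomized paths on the same data differ in order $n$ features, and their fits are a constant distance apart. The lower bounds do not depend on $\gamma$.
- Consequently EFS improves both the training error and the prediction error of FS by a constant, at every SNR, with no first order change in degrees of freedom.

In this regime, therefore, diversity costs no accuracy. Neither a concavity condition nor a tuned value of $m$ is needed.

The second result is the heart of the paper. It gives a quantitative form, for forward selection, of the instability of subset selection described by Breiman (1996). Roughly, if two paths disagree on a fraction $\delta$ of the features, then their residuals differ by about $\sqrt\delta$. This changes the fate of a fraction about $\sqrt\delta$ of the remaining features. Subsampling creates a polynomially small disagreement, and $O(\log\log n)$ rounds of this amplification make it constant. To count the affected features we use a martingale version of the sample compression argument of Littlestone and Warmuth (1986).

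For the first result we describe one path by a free boundary problem in which $\gamma$ does not appear. The Brownian behavior of greedy scores goes back to Fletcher and Rangan (2012), and related particle systems are treated by Atar (2020). Our problem is an inverse first passage problem (Anulova, 1980; Ekström and Janson, 2016) with an additional unknown drift. We know of no published uniqueness theorem that covers it, so we prove one. The proof builds on Anulova's discretization and on stochastic order comparisons like those of Klump (2022).

## 2 Preliminaries

### 2.1 Setup and notation

Let $\mathbf y=\mathbf f+\boldsymbol\varepsilon$ with $\mathbf f=\mathbf X\boldsymbol\beta$, and let $\mathbf x_1,\dots,\mathbf x_p\in\mathbb R^n$ be the columns of $\mathbf X$. We write $|\mathbf v|$ for the Euclidean norm and $\|\mathbf v\|^2=|\mathbf v|^2/n$.

**Assumption 2.1 (Proportional Gaussian model).** The entries of $\mathbf X$ are IID $\mathcal N(0,1)$, and $\boldsymbol\varepsilon\sim\mathcal N(0,\sigma^2\mathbf I)$ is independent of $\mathbf X$, with $\sigma>0$. As $n\to\infty$,
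$$p/n\to\phi\in(0,\infty),\qquad k/n\to\kappa\in(0,\min\{1,\phi\}).$$
The coefficients $\beta_j=b_j/\sqrt n$ are deterministic with $|b_j|\le\bar b$. The empirical law of the $b_j$ converges to a law $\Pi$, and at least $\pi_0p$ of them are zero, for some $\pi_0>0$.

With $b\sim\Pi$, the limiting SNR is $\phi\,\mathbb E[b^2]/\sigma^2$. It may take any value in $[0,\infty)$, and $p$ may exceed $n$.

### 2.2 Algorithms

**Forward selection.** Start from $\mathcal M_0=\emptyset$. At step $t=0,\dots,k-1$, obtain $\mathcal M_{t+1}$ by adding the feature that gives the smallest residual sum of squares after a least squares refit. Denote the final fitted vector by $\hat{\mathbf f}_k$.

**Ensemble forward selection.** A randomized path restricts each step to a fresh uniform candidate set of $\min\{m,p-t\}$ unselected features. Its fitted vector is $\check{\mathbf f}_{k,m}$. The average of $B$ paths with independent candidate sets is $\hat{\mathbf f}_{k,m,B}$. For $B=\infty$ we take the expectation over candidate sets, which is the estimator EFS($k,m$) of Chen et al. (2025). All paths use the same observations.

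### 2.3 Prediction error decomposition

Let $\operatorname{df}(\hat{\mathbf f})=\sigma^{-2}\mathbb E[\boldsymbol\varepsilon^\top\hat{\mathbf f}]$, the covariance degrees of freedom averaged over the design. Like Chen et al. (2025), we measure prediction error at the design points, so that
$$\mathbb E\|\mathbf f-\hat{\mathbf f}\|^2+\sigma^2=\mathbb E\|\mathbf y-\hat{\mathbf f}\|^2+\frac{2\sigma^2}{n}\operatorname{df}(\hat{\mathbf f}).\tag{1}$$
For any target $\mathbf v$ and finite $B$ we also have the ambiguity decomposition (Krogh and Vedelsby, 1995)
$$\|\mathbf v-\hat{\mathbf f}_{k,m,B}\|^2=\frac1B\sum_{i=1}^B\|\mathbf v-\check{\mathbf f}^{(i)}_{k,m}\|^2-\frac1{B^2}\sum_{i<j}\|\check{\mathbf f}^{(i)}_{k,m}-\check{\mathbf f}^{(j)}_{k,m}\|^2.\tag{2}$$
The next section treats the two terms on the right of (2) in turn.

## 3 Properties of randomized paths

### 3.1 Selection as a first passage problem

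Let $\mathbf r_t$ be the residual after $t$ selections. Let $H_t$ be the span of $\mathbf y$ and the selected columns, and let $\mathbf Q_t$ project onto $H_t^\perp$. Put
$$\mathbf w_t=\frac{\sqrt n\,\mathbf r_t}{|\mathbf r_t|^2},\qquad s_t=|\mathbf w_t|^2=\frac1{\|\mathbf r_t\|^2}.$$
Then $\mathbf w_t$ is the unique vector in $H_t$ that is orthogonal to the selected columns and satisfies $\mathbf y^\top\mathbf w_t=\sqrt n$. Hence selecting $j$ at step $t$ gives
$$\mathbf w_{t+1}-\mathbf w_t=-\frac{\mathbf x_j^\top\mathbf w_t}{|\mathbf Q_t\mathbf x_j|^2}\,\mathbf Q_t\mathbf x_j,\qquad s_{t+1}-s_t=\frac{(\mathbf x_j^\top\mathbf w_t)^2}{|\mathbf Q_t\mathbf x_j|^2}.\tag{3}$$
We call the last ratio the *score* of $\mathbf x_j$. The candidate with the largest score is selected.

The increments of $\mathbf w_t$ are orthogonal. For an independent standard Gaussian vector $\mathbf x$, the sequence $\mathbf x^\top\mathbf w_t$ is therefore a Brownian motion read at the times $s_t$. We call $s_t$ the *clock*.

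### 3.2 The accuracy of one path

Let $s_\circ=1/(\sigma^2+\phi\,\mathbb E[b^2])$, and let $Z$ be a standard Brownian motion independent of $b$. Take a continuous $\mu:[0,S]\to\mathbb R$ with $\mu(s)=s$ on $[0,s_\circ]$, and a lower semicontinuous $\Lambda:[s_\circ,S]\to[0,\infty]$. Set
$$W_s=b\mu(s)+Z_s,\qquad T=\inf\{s\in[s_\circ,S]:|W_s|\ge\Lambda(s)\},\qquad\tau(s)=\phi\,\mathbb P(T\le s),$$
with $\inf\emptyset=\infty$. We call $(\mu,\Lambda)$ a *solution* if, for $s_\circ\le s\le S$,
$$\phi\,\mathbb E[W_T^2;T\le s]=\int_{s_\circ}^s(1-\tau(u))\,du,\qquad\sigma^2\mu(s)+\phi\,\mathbb E[bW_s;T>s]=1.\tag{4}$$

**Proposition 3.1 (Uniqueness).** All solutions with $\tau(S)=\kappa$ have the same $S$, $\mu$ and $\tau$.

**Theorem 3.2 (Subsampling preserves accuracy).** Under Assumption 2.1, a solution with $\tau(S)=\kappa$ exists. If $m/p\to\gamma\in(0,1]$, then in $L^1$
$$\|\mathbf y-\check{\mathbf f}_{k,m}\|^2\to\frac1S,\qquad\|\mathbf f-\check{\mathbf f}_{k,m}\|^2\to\sigma^2+\frac{1-2\sigma^2\mu(S)}{S}.$$
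Moreover $\operatorname{df}(\check{\mathbf f}_{k,m})/n\to1-\mu(S)/S$.

These limits do not depend on $\gamma$, and the case $m=p$ is FS itself.

### 3.3 The separation of two paths

**Theorem 3.3 (Paths separate).** Under Assumption 2.1 there is $\Delta>0$, depending only on $\phi,\kappa,\sigma,\bar b,\pi_0$, with the following property. Let $m/p\to\gamma\in(0,1)$, and run two paths on the same data with independent candidate sets. With probability tending to one,
$$|\mathcal M_k\setminus\mathcal M_k'|\ge\Delta n\qquad\text{and}\qquad\|\check{\mathbf f}_{k,m}-\check{\mathbf f}'_{k,m}\|^2\ge2\Delta.$$

After step $p-m$, every remaining feature is a candidate. When $\gamma$ is near one, both paths thus follow the deterministic FS rule except during a short initial stretch. They still finish a distance apart that does not shrink with the length of that stretch.

## 4 Main results

**Theorem 4.1 (Training and prediction error improvement).** Suppose Assumption 2.1 holds and $m/p\to\gamma\in(0,1)$. Fix $B\in\{2,3,\dots,\infty\}$, and let $\Delta$ be as in Theorem 3.3. Then
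$$\begin{aligned}
\mathbb E\|\mathbf y-\hat{\mathbf f}_{k,m,B}\|^2&\le\mathbb E\|\mathbf y-\hat{\mathbf f}_k\|^2-(1-1/B)\Delta+o(1),\\
\mathbb E\|\mathbf f-\hat{\mathbf f}_{k,m,B}\|^2&\le\mathbb E\|\mathbf f-\hat{\mathbf f}_k\|^2-(1-1/B)\Delta+o(1),\\
\operatorname{df}(\hat{\mathbf f}_{k,m,B})&=\operatorname{df}(\hat{\mathbf f}_k)+o(n).
\end{aligned}$$
The two inequalities also hold for the realized errors, with $o_{\mathbb P}(1)$ in place of $o(1)$.

The improvement cannot be matched by stopping FS at a better fixed step.

**Corollary 4.2 (Improvement over optimally stopped FS).** Take the data model of Assumption 2.1 and $0<\bar\kappa<\min\{1,\phi\}$. Let $k_n$ minimize $\mathbb E\|\mathbf f-\hat{\mathbf f}_k\|^2$ over $k\le\bar\kappa n$. Suppose that the limsup of this minimum is less than $\phi\,\mathbb E[b^2]$, the error of the zero estimator. Then, for every $\gamma\in(0,1)$ and $B\ge2$,
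$$\liminf_{n\to\infty}\Big(\mathbb E\|\mathbf f-\hat{\mathbf f}_{k_n}\|^2-\mathbb E\|\mathbf f-\hat{\mathbf f}_{k_n,m,B}\|^2\Big)>0.$$
The supposition holds whenever the SNR exceeds a constant depending only on $\phi$ and $\bar\kappa$.

## 5 Further comparisons

**Comparison with orthogonal designs.** Keep the coefficients and the noise, but let $\mathbf X^\top\mathbf X=n\mathbf I$. EFS then multiplies the ranked least squares coefficients by weights in $[0,1]$ that sum to $k$. In the proof of their training error theorem, Chen et al. (2025) bound the total weight beyond rank $k$ by $(p-k+1-m)/(m-1)$ for $2\le m\le p-k$. For larger $m$ this weight is zero.

For fixed $\gamma$, the displaced weight is thus bounded. Since the largest squared coefficient is $O_{\mathbb P}(\log n/n)$, we get $\|\hat{\mathbf f}_{k,m,\infty}-\hat{\mathbf f}_k\|^2=O_{\mathbb P}(\log n/n)$. The constant gain in Theorem 4.1 therefore comes from the sample correlations between features, although each is only of order $n^{-1/2}$.

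**Revisiting regularization.** A shrinkage penalty lowers the second term on the right of (1) and raises the first. Here the second term is unchanged to first order, and the whole gain appears in the first. The gain is also not confined to low SNR. Finally, it is zero at $m=p$ and at least $\Delta$ for every $\gamma<1$ when $B=\infty$. The asymptotic error is thus discontinuous at $\gamma=1$.

## 6 Discussion

In the proportional Gaussian model, feature subsampling produces base learners that are as accurate as forward selection but far from one another. Averaging them gives a strict improvement.

The constant $\Delta$ from our proof is small, and we have not determined the limiting error of the ensemble or whether it depends on $\gamma$. Our comparison with FS concerns the design points. Theorem 3.3 also separates the coefficient vectors, so the ensemble improves on its base learners at a new test point, but we have not proved the test error analogue of Theorem 3.2. Other design distributions and decision trees remain open.

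## References

Anulova, S. V. (1980). On Markov stopping times with a given distribution for a Wiener process. *Theory Probab. Appl.* 25.

Atar, R. (2020). A weak formulation of free boundary problems and its application to hydrodynamic limits of particle systems with selection. arXiv:2011.07535.

Breiman, L. (1996). Heuristics of instability and stabilization in model selection. *Ann. Statist.* 24.

Breiman, L. (2001). Random forests. *Machine Learning* 45.

Brown, T. C. and Nair, M. G. (1988). A simple proof of the multivariate random time change theorem for point processes. *J. Appl. Probab.* 25.

Chen, X., Klusowski, J. M., Tan, Y. S. and Yu, C. (2025). Understanding randomization in greedy model search. arXiv:2506.15643.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

Curth, A., Jeffares, A. and van der Schaar, M. (2024). Why do random forests work? arXiv:2402.01502.

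Ekström, E. and Janson, S. (2016). The inverse first-passage problem and optimal stopping. *Ann. Appl. Probab.* 26.

Fletcher, A. K. and Rangan, S. (2012). Orthogonal matching pursuit: a Brownian motion analysis. *IEEE Trans. Signal Process.* 60.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10.

Klump, A. (2022). *The classical and the soft-killing inverse first-passage time problem: a stochastic order approach.* Dissertation, Universität Paderborn.

Krogh, A. and Vedelsby, J. (1995). Neural network ensembles, cross validation, and active learning. *NIPS* 7.

LeJeune, D., Javadi, H. and Baraniuk, R. (2020). The implicit regularization of ordinary least squares ensembles. *AISTATS*.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report.

Liu, B. and Mazumder, R. (2025). Randomization can reduce both bias and variance: a case study in random forests. *JMLR* 26.

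Ma, Y. and Sun, Q. (2026). Feature bagging provides stability. arXiv:2607.26964.

Mentch, L. and Zhou, S. (2020). Randomization as regularization: a degrees of freedom explanation for random forest success. *JMLR* 21.

Patil, P. and LeJeune, D. (2024). Asymptotically free sketched ridge ensembles. *ICLR*.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math.* 34.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48.

Tiomoko, M. (2026). Small steps or many trees? An exact theory of boosting in high dimensions. arXiv:2612.10720.

## S Proofs

### S.1 Conventions and standard facts

Positive constants $c,C$ may change from line to line. They do not depend on $\gamma$ unless written $c_\gamma$. We use the following facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
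- **(F2)** The property $g(x\vee x')g(x\wedge x')\ge g(x)g(x')$ passes to marginals. If two probability densities satisfy $g_2(x\vee x')g_1(x\wedge x')\ge g_2(x)g_1(x')$, then $g_2$ stochastically dominates $g_1$ (Karlin and Rinott, 1980).
- **(F3)** Symmetric convex sets are nonnegatively correlated under a centered Gaussian law (Royen, 2014).
- **(F4)** If $Y_1,\dots,Y_r$ are jointly Gaussian with variances at least $d^2$, then $\max_iY_i$ has density at most $(\sqrt{2\log r}+2)/d$ (Nazarov's inequality; Chernozhukov et al., 2017).
- **(F5)** Counting processes with continuous compensators and no common jumps are, on an enlarged space, independent unit Poisson processes evaluated at those compensators. The Poisson processes are independent of the initial $\sigma$-field (Meyer's theorem; Brown and Nair, 1988).
- **(F6)** A standard Gaussian vector $z$ satisfies $|\mathbb E[z\mid A]|^2\le2\log(1/\mathbb P(A))$ for every event $A$, by Jensen's inequality.
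- **(F7)** For $W$ as in Section 3.2 and any barrier $\Lambda$, the variable $\sup_{s_\circ\le u\le s}(|W_u|-\Lambda(u))$ lies in a given interval of length $\epsilon$ with probability at most $C\epsilon$. Indeed, each of the two one sided suprema is $\pm Z_{s_\circ}$ plus an independent variable.

### S.2 Proof of Theorem 3.2

Define the *threshold* $\ell_t\ge0$ and the scalar $\mu_t$ by
$$\ell_t^2=(n-t-1)(s_{t+1}-s_t),\qquad\mu_t=\frac{\boldsymbol\varepsilon^\top\mathbf w_t}{\sigma^2\sqrt n}.$$
Let $T_j=s_t$ if $j$ is selected at step $t$, and $T_j=\infty$ if it is never selected. For $j\notin\mathcal M_t$ put $Z_j(s_t)=\mathbf x_j^\top\mathbf w_t-b_j\mu_t$, and put $Z_j(0)=0$. Interpolate with independent Brownian bridges, and continue after $T_j\wedge s_k$ with independent Brownian motions.

**Lemma S.1.** Let $m/p\to\gamma\in(0,1]$. The empirical law of $(b_j,Z_j)_{j\le p}$ converges in probability to the law of $(b,Z)$. With probability tending to one, $|\mathbf Q_t\mathbf x_j|^2=n-t+O(\sqrt{n\log n})$ for all $t\le k$ and $j\notin\mathcal M_t$, and
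$$c\le s_0\le s_k\le C,\quad c_0\le\ell_t\le C\sqrt{\log n}\ \ (t<k),\quad\sum_{t<k}\ell_t^4\le Cn,\quad\|\mathbf X\|_{\rm op}\le C\sqrt n,\tag{G}$$
where $c_0>0$ is a constant.

*Proof.* The bounds on $s_0$ and $\|\mathbf X\|_{\rm op}$ are standard. Given $\mathbf X$, the residual sum of squares of a fixed model of size $k$ stochastically dominates $\sigma^2\chi^2_{n-k}$. It is below $\eta n$ with probability at most $(C\eta)^{(n-k)/2}$. A union bound over at most $2^p$ models, with $\eta$ small, gives $s_k\le C$. Hence $|\mu_t|\le C$.

Fix a set $\mathcal J$ of one or two features, and condition on $\mathbf y$ and the other columns. The columns in $\mathcal J$ are Gaussian with means
$$\mathbf e_j=\frac{\beta_j\big(\mathbf y-\sum_{i\notin\mathcal J}\beta_i\mathbf x_i\big)}{\sigma^2+\sum_{i\in\mathcal J}\beta_i^2}.$$
Their rows are independent with covariance $\mathbf I+O(1/n)$. Outside an event of exponentially small probability, $|\mathbf e_j|\le C$ and $\mathbf e_j^\top\mathbf w_t=b_j\mu_t+O(n^{-1/2})$ for all $t$.

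Take $\mathcal J=\{j\}$, and consider the path in which $j$ may be a candidate but is never selected. This path is independent of $\mathbf x_j-\mathbf e_j$, and it agrees with the actual path until $j$ is selected. So $\max_t|\mathbf x_j^\top\mathbf w_t|$ is at most a constant plus the absolute maximum of a Brownian motion on a bounded interval. The same comparison and chi-squared tail bounds give the estimate for $|\mathbf Q_t\mathbf x_j|^2$. By (3) and a union bound, $\ell_t\le C\sqrt{\log n}$.

Now take $|\mathcal J|=2$. At a total variation cost $O(n^{-1/2})$, we may treat the two columns as independent $\mathcal N(\mathbf e_j,\mathbf I)$. At step $t$, condition also on the candidate sets so far, the selected columns, and the lengths of the two columns and their projections onto $H_t$. This information determines the next selection and $s_{t+1}$. Given it, the vectors $\mathbf Q_t\mathbf x_j$ with $j\in\mathcal J\setminus\mathcal M_t$ are independent, each with law $\mathcal N(\mathbf Q_t\mathbf e_j,\mathbf Q_t)$ conditioned on its length.

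This law is a bounded exponential tilt of the uniform law on a sphere whose squared radius is $1+o(1)$ times its dimension. Its mean is $(1+o(1))\mathbf Q_t\mathbf e_j$. Its one dimensional projections have variance $1+o(1)$ and bounded fourth moment. Thus, until $j$ is selected, $(\mathbf x_j-\mathbf e_j)^\top\mathbf w_t$ is a martingale with predictable variation $(1+o(1))s_t$, plus a drift of total size at most
$$o(1)\sum_t|\mathbf e_j^\top(\mathbf w_{t+1}-\mathbf w_t)|\le o(1)\,|\mathbf e_j|\sqrt{s_k}.$$
The two martingales are orthogonal and start from independent Gaussian values, and the clock increments are $O(\log n/n)$. By the martingale functional central limit theorem, $(Z_j)_{j\in\mathcal J}$ converges to two independent Brownian motions, uniformly in $\mathcal J$. The convergence of the empirical law follows by a second moment argument.

The Gaussian tails found above give uniform integrability, so $\sum_j\max_t|\mathbf x_j^\top\mathbf w_t|^4\le Cn$ with probability tending to one. This bounds $\sum_t\ell_t^4$.

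Finally, the limit law has bounded one dimensional densities. Uniformly over $|\mu|\le C$ and $s\in[c,C]$, the fraction of $j$ with $|b_j\mu+Z_j(s)|\le2c_0$ is therefore at most $Cc_0+o_{\mathbb P}(1)$. For small $c_0$, at least half of the remaining features satisfy $|\mathbf x_j^\top\mathbf w_t|>2c_0$ at every step. With probability tending to one, every candidate set contains one of the $\lceil\sqrt n\rceil$ best remaining features. Hence $\ell_t\ge c_0$. ∎

*Proof of Theorem 3.2.* From any subsequence, pass to a further one along which the conclusions of Lemma S.1 and its proof hold almost surely, and fix an outcome. By tightness, along a further subsequence $s_k\to S$ and the empirical law of $(b_j,Z_j,T_j)$ converges to the law of some $(b,Z,T)$. Since $s_{t+1}-s_t\ge c/n$, the variable $T$ has a bounded density on $[s_\circ,S]$. Also $\phi\,\mathbb P(T\le S)=\kappa$.

The identity $\mathbf y^\top\mathbf w_t=\sqrt n$ reads
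$$\sigma^2\mu_t+\frac1n\sum_{j\notin\mathcal M_t}b_j\big(b_j\mu_t+Z_j(s_t)\big)=1.$$
Solving for $\mu_t$ shows that $\mu_t-\mu(s_t)\to0$ uniformly, for a continuous $\mu$ that satisfies the second equation of (4). Multiplying the second formula of (3) by $|\mathbf Q_t\mathbf x_j|^2/n$ and summing over steps gives the first equation.

It remains to show that $T$ is a hitting time. Each selected feature is outscored by at most $\sqrt n$ remaining ones. For two independent copies, the open event $\{T<T',\ |W'_T|>|W_T|\}$ thus has probability zero. Let $\Lambda(s)$ be the least $x$ such that $(s,x)$ lies in the support of $(T,|W_T|)$. Then $\Lambda$ is lower semicontinuous. Almost surely, $|W_s|\le\Lambda(s)$ for $s<T$, and $|W_T|\ge\Lambda(T)$ when $T<\infty$. By (F7), $T$ is almost surely the hitting time of $\Lambda$.

So $(\mu,\Lambda)$ is a solution. By Proposition 3.1, proved in Section S.4, $(s_k,\mu_k)\to(S,\mu(S))$ in probability. The three limits follow from
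$$\|\mathbf r_k\|^2=1/s_k,\qquad\boldsymbol\varepsilon^\top\mathbf r_k/n=\sigma^2\mu_k/s_k,\qquad\mathbf f-\check{\mathbf f}_{k,m}=\mathbf r_k-\boldsymbol\varepsilon.$$
They hold in $L^1$ because $|\mathbf r_k|\le|\mathbf y|$. ∎

### S.3 Proof of Theorem 3.3

Primes refer to the second path. The paths share $\mathbf w_0$ and $s_0$. Write $\mathbb P_{\mathbf x}$ for probability over a test vector $\mathbf x\sim\mathcal N(0,\mathbf I_n)$, with both paths held fixed. Say that $\mathbf x$ *beats* step $t$ if its score is at least that of the selected feature, that is,
$$|\mathbf x^\top\mathbf w_t|\ge\ell_t(\mathbf x):=\ell_t\,|\mathbf Q_t\mathbf x|/\sqrt{n-t-1}.$$
For a feature $j$ selected by neither path, let $\theta_j(\mathbf x)=s_t$, where $t$ is the first step that $\mathbf x$ beats and at which $j$ is a candidate. Put $\theta_j(\mathbf x)=\infty$ if there is no such step.

The first lemma converts probabilities for test vectors into counts of actual features.

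**Lemma S.2 (Counting).** With probability tending to one, there is a set $\mathcal N$ of at least $cn$ features, selected by neither path, such that the following hold for both orderings of the paths.

(a) Given any $\lceil4/\gamma\rceil$ distinct steps of one path, at least half of $\mathcal N$ are candidates at one or more of them.

(b) Given a step $t$ of one path and a step $t'\le(1-\gamma)p/2$ of the other, at least $c_\gamma n$ members of $\mathcal N$ are candidates at $t$ but not at $t'$.

(c) For all $a,t\le k$ and every power of two $\eta\in[1/n,1]$,
$$\#\{j\in\mathcal M_a\setminus\mathcal M'_t:|\mathbf x_j^\top\mathbf w'_t|\ge\eta\}\ge\frac12\sum_{j\in\mathcal N}\mathbb P_{\mathbf x}\big(\theta_j<s_a,\ \theta'_j\ge s'_t,\ |\mathbf x^\top\mathbf w'_t|\ge\eta\big)-4\log n.$$

*Proof.* Give every feature an independent uniform priority at every step of each path. Take as candidates the unselected features with the smallest priorities. Fix $\bar\gamma\in(2\gamma/(1+\gamma),1)$. With probability tending to one, an unselected feature is always a candidate if its priority is below $\gamma/2$. At steps $t\le(1-\gamma)p/2$, it is never a candidate if its priority exceeds $\bar\gamma$.

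Condition on the priorities, on $\mathbf y$, and on the columns with $b_j\ne0$. The null columns remain IID standard Gaussian, and we keep them hidden. Run the paths one after the other. At each step, lower a level continuously from $+\infty$ until it meets the score of a candidate, and reveal that column if it is still hidden.

Let $O_j$ be the set of vectors whose score has so far been passed by the level at a step where $j$ was a candidate. At every moment the hidden columns are independent, and $\mathbf x_j$ is standard Gaussian conditioned to avoid $O_j$. The indicator that $j$ has been revealed therefore has the continuous compensator $-\log(1-\mathbb P_{\mathbf x}(O_j))$, stopped when $j$ is revealed.

Suppose (G) holds for both paths. By (F3) and the Brownian small ball bound, with $\mathbb P_{\mathbf x}$-probability at least $c$ all of $|\mathbf x^\top\mathbf w_t|$ and $|\mathbf x^\top\mathbf w'_t|$ are below $c_0/2$ and $\mathbf x$ beats no step. So all compensators stay below a constant $C_1$.

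By (F5), $j$ is revealed when its compensator reaches $E_j$, where the $E_j$ are IID exponential and independent of the priorities. Take $\mathcal N=\{j\text{ null}:E_j>C_1\}$. The bound on its size and parts (a) and (b) follow from Hoeffding's inequality and a union bound over polynomially many tuples of steps.

For (c), run the second path for $t$ steps and then the first for $a$ steps. Let $Y$ count the columns newly revealed in the latter stage that satisfy $|\mathbf x_j^\top\mathbf w_t'|\ge\eta$. Let $A$ be its compensator. A null feature that is never selected contributes to $A$ at least the Gaussian measure of the vectors that satisfy this condition and are added to $O_j$ in the latter stage. So $A$ is at least the sum in (c).

Since $\exp\{(1-e^{-1})A-Y\}$ is a supermartingale, $\mathbb P(Y<A/2-4\log n)\le n^{-4}$. A union bound finishes the proof. ∎

For the rest of this section, fix an outcome on which Lemma S.2 holds and both paths satisfy (G). Let $\mathbf P_u$ project onto the span of the columns that the first path selects at steps with $s_t<u$.

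**Definition.** The paths are *$(u,h,d)$-separated* if, for one of their two orderings,
$$|\mathbf P_u\mathbf w'_t|\ge d\quad\text{whenever }s'_t\in[u,u+h].$$

By contrast, $\mathbf P_u\mathbf w_t=0$ whenever $s_t\ge u$.

Let $\delta\ge n^{-0.9}$ and $\eta\in[2/n,1]$, and suppose that for every $t$
$$\sum_{j\in\mathcal N}\mathbb P_{\mathbf x}\big(\theta_j<u,\ \theta'_j\ge u+h,\ |\mathbf x^\top\mathbf w'_t|\ge\eta\big)\ge\delta n.\tag{S.1}$$
If $s'_t\le u+h$, Lemma S.2(c) gives $c\delta n$ columns in the range of $\mathbf P_u$ with $|\mathbf x_j^\top\mathbf w_t'|\ge\eta/2$. Hence
$$c\eta^2\delta n\le|\mathbf X^\top\mathbf P_u\mathbf w'_t|^2\le Cn\,|\mathbf P_u\mathbf w'_t|^2.$$
Thus **(S.1) implies $(u,h,c\eta\sqrt\delta)$-separation.**

To verify (S.1), we construct test vectors that are on the verge of selection. Put $\xi=\mathbf x^\top\mathbf w_0$ and $\mathbf x^\circ=\mathbf x-\xi\mathbf w_0/s_0$, which are independent. For both paths,
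$$\mathbf x^\top\mathbf w_t=\xi+\mathbf x^{\circ\top}\mathbf w_t,\qquad\ell_t(\mathbf x)=\ell_t(\mathbf x^\circ).$$
Outside an event of probability $1/n$, both paths also satisfy
$$\max_t|\ell_t(\mathbf x)-\ell_t|\le C\log n/\sqrt n.\tag{S.2}$$

Take $(\log n)^{-1/4}\le h\le1$ and $u$ with $s_0\le u$ and $u+h\le s'_k$. Let $I=[u+h/2,u+h]$. Call a step of the second path *suitable* if its clock lies in the middle half of $I$ and $\ell_t'^2\le C_2/h$. By (G), $\sum_t\ell_t'^2(s'_{t+1}-s'_t)\le C$, and each clock increment is $O(\log n/n)$. For large $C_2$ there are therefore at least $chn/\log n$ suitable steps.

**Lemma S.3 (Critical test vectors).** Let $\mathcal T$ be a set of steps of the second path with clocks in $I$, at least one of them suitable. Put
$$\xi_*=\min_{t\in\mathcal T}\big(\ell'_t-\mathbf x^{\circ\top}\mathbf w'_t\big).$$

(a) There is an event $E$ depending only on $\mathbf x^\circ$, of probability at least $q:=e^{-C/h^2}$, on which $|\xi_*|\le c_0/8$. On $E$, if $|\xi-\xi_*|\le c_0/8$, then $\mathbf x^\top\mathbf w'_t\ge-3c_0/8$ for all $t$, and $\mathbf x^\top\mathbf w'_t\le3c_0/8$ whenever $s'_t\notin I$.

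(b) If $\mathbf w$ is any one of the vectors $\mathbf w_t,\mathbf w'_t$, then $\mathbb P_{\mathbf x}(|\xi_*+\mathbf x^{\circ\top}\mathbf w|\le\eta)\le C\eta$.

*Proof.* Let $g$ be the symmetric tent function supported on $I$ whose height makes $\min_{t\in\mathcal T}(\ell'_t-g(s'_t))=0$. The height is at most $C/\sqrt h$, so $\int g'^2\le C/h^2$. Take
$$E=\{\,|\mathbf x^{\circ\top}\mathbf w'_t-g(s'_t)|\le c_0/8\text{ for all }t\,\}.$$
The sequence $\mathbf x^{\circ\top}\mathbf w'_t$ is a Brownian motion read at the times $s'_t-s_0$. The Cameron–Martin formula and the symmetry of the tube give $\mathbb P_{\mathbf x}(E)\ge c\exp(-\frac12\int g'^2)$. This proves (a).

For (b), consider the distribution function $F$ of
$$-(\xi_*+\mathbf x^{\circ\top}\mathbf w)=\max_{t\in\mathcal T}\{\mathbf x^{\circ\top}(\mathbf w'_t-\mathbf w)-\ell'_t\}.$$
It is log-concave by (F1), and $F(-c_0/2)\ge c$ by (F3). Hence $F'\le(\log F)'\le C$ on $[-c_0/4,\infty)$. ∎

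Given $h^+>0$, put $u_2=u+2h+h^+$. We look for two types of disagreement:
$$\text{(i)}\ \ \theta_j<u_2,\ \theta'_j=\infty;\qquad\qquad\text{(ii)}\ \ \theta'_j<u+2h,\ \theta_j\ge u_2.$$
Type (i) contributes to (S.1) with parameters $(u_2,h^+)$. Type (ii) contributes with parameters $(u+2h,h^+)$ and the paths exchanged.

**Lemma S.4 (Initial separation).** Fix $h>0$ small enough, depending on $\gamma$. For every $h^+>0$ and large $n$, the paths are $(u^+,h^+,n^{-1/3})$-separated for some $u^+\in[s_0,s_0+2h+h^+]$.

*Proof.* Take $u=s_0$, and let $\mathcal T$ consist of all steps with $s'_t\in I$. The clock increments are at least $c/n$, so for small $h$ these steps satisfy $t\le(1-\gamma)p/2$. Put
$$\zeta_t=\ell'_t(\mathbf x^\circ)-\mathbf x^{\circ\top}\mathbf w'_t\quad(t\in\mathcal T),\qquad\epsilon=n^{-0.6}.$$
We claim that the two smallest $\zeta_t$ differ by more than $\epsilon$ with probability $1-o(1)$.

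If they do not, then for the later of their two indices $t$ the event
$$F_t=\Big\{\zeta_t=\min_{v\ge t}\zeta_v,\ \ \big|\zeta_t-\min_{v<t}\zeta_v\big|\le\epsilon\Big\}$$
occurs, where $v$ ranges over $\mathcal T$. Let $z$ be the coordinate of $\mathbf x$ along the unit vector in the direction $\mathbf w'_t-\mathbf w'_{t-1}$, and fix the other coordinates. At a cost $o(1/n)$, assume $|z|\le\log n$ and $|\mathbf Q'_k\mathbf x|^2\ge cn$.

Increasing $z$ lowers all $\zeta_v$ with $v\ge t$ at a common rate of at least $c/\sqrt n$. It changes those with $v<t$ only through $|\mathbf Q'_v\mathbf x|$, at rate $O(\log^2n/n)$. So $F_t$ confines $z$ to an interval of length $C\epsilon\sqrt n$. On the adjacent interval to the right, of length $1/\log n$, the index $t$ is the unique minimizer of $\zeta$. The Gaussian density is comparable on the two intervals. Therefore
$$\mathbb P_{\mathbf x}(F_t)\le C\epsilon\sqrt n\log n\;\mathbb P_{\mathbf x}(t\text{ is the unique minimizer})+o(1/n).$$
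Summing over $t$ proves the claim.

Let $A$ be the set of $\mathbf x$ for which $E$ and (S.2) hold, the gap exceeds $\epsilon$, and $0<\xi-\min_t\zeta_t<\epsilon$. Then $\mathbb P_{\mathbf x}(A)\ge c_\gamma\epsilon$. Each $\mathbf x\in A$ beats exactly one step $t'$ of the second path, and $t'\in\mathcal T$.

If $\mathbf x$ beats a step $t$ of the first path with $s_t<u_2$, then every $j\in\mathcal N$ that is a candidate at $t$ but not at $t'$ has type (i). Otherwise, every $j\in\mathcal N$ that is a candidate at $t'$ has type (ii). In either case Lemma S.2(b) supplies $c_\gamma n$ such features. One of the two cases accounts for at least half of the probability of $A$.

For each fixed $\mathbf w$, Lemma S.3(b) shows that the part of $A$ with $|\mathbf x^\top\mathbf w|<\eta$ has probability at most $C(\eta+o(1))\epsilon$. With $\eta$ a small constant depending on $\gamma$, we obtain (S.1) with $\delta=c_\gamma n^{-0.6}$. Since $c\eta\sqrt\delta\ge n^{-1/3}$ for large $n$, the lemma follows. ∎

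**Lemma S.5 (Amplification).** Suppose the paths are $(u,h,d)$-separated, where $n^{-1/3}\le d\le1$, $(\log n)^{-1/4}\le h\le1$ and $s_0\le u\le\min\{s_k,s_k'\}-h$. For every $h^+>0$ and large $n$, they are
$$\big(u^+,\ h^+,\ e^{-C/h^2}d^{5/8}\big)\text{-separated for some }u^+\in[u,u+2h+h^+].$$

*Proof.* Order the paths as in the definition of separation. By Lemma S.2(a), at least half of $\mathcal N$ are candidates at a suitable step. Fix such a $j$, and let $\mathcal T$ be the steps with $s'_t\in I$ at which $j$ is a candidate.

Among the steps of the first path at which $j$ is a candidate, define
$$\xi_1=\min_{s_t<u}\big(\ell_t-\mathbf x^{\circ\top}\mathbf w_t\big),\qquad\xi_2=\min_{u\le s_t<u_2}\big(\ell_t-\mathbf x^{\circ\top}\mathbf w_t\big).$$
An empty minimum is $+\infty$. We first show that $\xi_*$ is rarely close to $\xi_1$ or $\xi_2$. These differences are unchanged when $\mathbf x^\circ$ is replaced by $\mathbf x$ in all three definitions, and we make that replacement in deriving (S.3) and (S.4).

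Let $t_1$ be the first step in $\mathcal T$, and move $\mathbf x$ along $\mathbf w'_{t_1}$. Then $\xi_*$ decreases at rate exactly $s'_{t_1}$, while $\xi_1$ changes at rate at most $(u\,s'_{t_1})^{1/2}$. The two rates differ by at least $h/4$. Hence
$$\mathbb P_{\mathbf x}(|\xi_*-\xi_1|\le4\epsilon)\le C\epsilon/h.\tag{S.3}$$

Next condition on $(\mathbf I-\mathbf P_u)\mathbf x$. This fixes $\xi_2$, while $-\xi_*$ is a maximum of constants plus the variables $\mathbf x^\top\mathbf P_u\mathbf w'_t$. By separation, each of these has variance at least $d^2$.

Divide $I$ into at most $\epsilon^{-4}$ intervals of length at most $\epsilon^4$. Replace each variable by the first one in its interval. By Jensen's inequality, the expected maximal error is no larger than it would be without the projection, hence at most $C\epsilon^2\sqrt{\log(1/\epsilon)}$. Markov's inequality and (F4) give
$$\mathbb P_{\mathbf x}(|\xi_*-\xi_2|\le4\epsilon)\le C\epsilon\sqrt{\log(1/\epsilon)}\,/d\le C\epsilon^{4/5}/d.\tag{S.4}$$

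Choose $\eta=c_1q$ and $\epsilon=c_2(qd)^{5/4}$, with $c_1$ and then $c_2$ small. We have $\epsilon\le\eta/2$ and $\epsilon\ge n^{-5/12-o(1)}$, so the error in (S.2) is below $\epsilon/4$. By (S.3) and (S.4), with probability at least $q/2$ the vector $\mathbf x^\circ$ satisfies $E$, (S.2) and
$$|\xi_*-\min\{\xi_1,\xi_2\}|>4\epsilon.$$

Fix such an $\mathbf x^\circ$. By Lemma S.3(a), $\theta'_j=\infty$ when $\xi\in\xi_*-[\epsilon,2\epsilon]$, and $\theta'_j\in I$ when $\xi\in\xi_*+[\epsilon,2\epsilon]$. The set of $\xi$ with $\theta_j\ge u_2$ is an interval. If it is nonempty, its upper endpoint is within $\epsilon/4$ of $\min\{\xi_1,\xi_2\}$. There are two cases.

- It misses $\xi_*-[\epsilon,2\epsilon]$. Then all these values of $\xi$ give type (i).
- It meets $\xi_*-[\epsilon,2\epsilon]$. Then it must contain $\xi_*+[\epsilon,2\epsilon]$, and all the latter values give type (ii).

One type thus occurs on a set of $\mathbf x^\circ$ of probability at least $q/4$, and the same type serves at least a quarter of $\mathcal N$. For each fixed $\mathbf w$, discard the $\mathbf x^\circ$ with $|\xi_*+\mathbf x^{\circ\top}\mathbf w|\le2\eta$. By Lemma S.3(b) they have probability at most $q/8$. The remaining test vectors satisfy $|\mathbf x^\top\mathbf w|\ge\eta$.

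The density of $\xi$ is bounded below on the relevant range. So (S.1) holds with $\delta=cq\epsilon$, and $c\eta\sqrt\delta\ge e^{-C/h^2}d^{5/8}$. ∎

*Proof of Theorem 3.3.* By (G), there is a constant $h_0\le1$ with $s_0+10h_0\le\min\{s_k,s'_k\}$. Put $R=\lceil3\log\log n\rceil$ and $h_i=h_0/(i+1)^2$. Lemma S.4, with $h\le h_0$, gives separation on a window of length $h_R$ at distance $d_R=n^{-1/3}$.

Apply Lemma S.5 with $(h,h^+)=(h_i,h_{i-1})$ for $i=R,\dots,1$. All windows stay below $s_0+10h_0$. The distances stay above $n^{-1/3}$, and
$$\log(1/d_{i-1})\le\tfrac58\log(1/d_i)+C(i+1)^4.$$
Therefore
$$\log(1/d_0)\le(5/8)^R\log n+C\sum_{i\ge1}(5/8)^{i-1}(i+1)^4\le C.$$
This constant does not depend on $\gamma$.

Finally, repeat the proof of Lemma S.5 with $h=h_0$, $d=d_0$ and $u_2=\infty$. In both types the test vector now enters one path and never enters the other, and $\eta$ and $\delta$ are constants. Apply Lemma S.2(c) with $a=t=k$. For one ordering of the paths, it gives $cn$ features $j\in\mathcal M_k\setminus\mathcal M'_k$ with $|\mathbf x_j^\top\mathbf w'_k|\ge c$. The two models have equal size, so the first claim follows.

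These columns are orthogonal to $\mathbf r_k$, and $\mathbf r'_k=\sqrt n\,\mathbf w'_k/s'_k$. Hence
$$cn^2\le|\mathbf X^\top(\mathbf r'_k-\mathbf r_k)|^2\le Cn\,|\check{\mathbf f}_{k,m}-\check{\mathbf f}'_{k,m}|^2,$$
which is the second claim. ∎

### S.4 Proof of Proposition 3.1

Multiplying $(b,Z)$ by an independent random sign leaves (4) unchanged, so we assume that $\Pi$ is symmetric. Constants in this section may depend on the solutions. We approximate two solutions on a grid of $N$ times, with error $N^{-c}$. We then show that over a short time interval this error is magnified by at most a smaller power of $N$.

Put
$$L(s)=\log\Big(e+\frac1{s-s_\circ}\Big),\qquad V(s)=\sigma^2+\phi\,\mathbb E[b^2;T>s],\qquad a(s)=\mathbb E[b\operatorname{sgn}W_T\mid T=s].$$

**Lemma S.6 (Regularity of solutions).** For a solution with $\tau(S)\le\kappa$, the variable $T$ has a bounded density $J$ on $[s_\circ,S]$, and $|W_T|=\Lambda(T)$ almost surely on $\{T<\infty\}$. The function $\mu$ is Lipschitz, and almost everywhere
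$$\phi J=\frac{1-\tau}{\Lambda^2},\qquad\mu'=\frac{(1-\tau)\,a}{\Lambda V}.\tag{S.5}$$
For $s_\circ<u<s$,
$$\Lambda(s)\le\Lambda(u)+C(s-u)^{1/4},\qquad cL(s)\le\Lambda(s)^2\le CL(s).\tag{S.6}$$
The density $\rho(s,x)$ of $W_s$ on $\{T>s\}$ is uniformly continuous on $[s_\circ,S]\times\mathbb R$.

*Proof.* Since $\mathbb P(|W_s|<\Lambda(s))\ge1-\kappa/\phi$, we have $\Lambda\ge c$. By (4), $T$ has a bounded density. The inequality $|W_T|>\Lambda(T)$ requires $\Lambda(T)<\liminf_{u\uparrow T}\Lambda(u)$, which holds at only countably many times. So $|W_T|=\Lambda(T)$ almost surely, and the formula for $J$ follows. By optional stopping, the second equation of (4) is $\mu V=1+\phi\,\mathbb E[bZ_T;T\le s]$. Differentiating gives the formula for $\mu'$.

Let $h=s-u$. A path that stops at $v\in(u,s]$ with $\Lambda(v)>\Lambda(u)+Kh^{1/4}$ has moved by $Kh^{1/4}$ since time $u$. By (4) and Cauchy–Schwarz, such $v$ have total length at most $C\exp(-cK^2h^{-1/2})$. This is below $h/4$ for a large constant $K$. So some $v\in[u+h/2,u+3h/4]$ has $\Lambda(v)\le\Lambda(u)+Kh^{1/4}$. Iterating toward $s$ and using lower semicontinuity proves the first bound in (S.6).

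The lower bound on $\Lambda^2$ follows from $\mathbb P(|W_s|\ge\Lambda(s))\le C(s-s_\circ)$. By (4), $\int e^{c\Lambda^2}<\infty$ for small $c$. So some $u\in(s_\circ,s)$ has $\Lambda(u)^2\le CL(s)$, and the first bound transfers this to $s$.

Finally, with $\varphi_v$ the $\mathcal N(0,v)$ density,
$$\rho(s,x)=\mathbb E\,\varphi_s(x-b\mu(s))-\mathbb E\big[\varphi_{s-T}(x-b\mu(s)-Z_T);T<s\big].$$
The part with $s-T<\epsilon$ is at most $C\sqrt\epsilon$, and the rest is uniformly continuous. ∎

Fix $N$. Let $u_0=0$ and $u_i=s_\circ+i(S-s_\circ)/N$ for $1\le i\le N$. *Cell* $i$ is the interval of length $(S-s_\circ)/N$ ending at $u_i$. Let $z\in\mathbb R^N$ be the standardized increments of $Z$ on this grid.

A *box* is an event that confines each $Z_{u_i}$ to an interval, possibly unbounded. For a box $A$ put
$$\Theta(A)=\operatorname{tr}\big(\mathbf I-\operatorname{Cov}(z\mid A)\big).$$
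Given a Lipschitz $\mu$ and levels $\lambda_i\ge c$, let $T^N$ be the first $u_i$ with $|W_{u_i}|\ge\lambda_i$. Write $\mathbb P_b$ for the law with $b\in[-\bar b,\bar b]$ fixed. Under $\mathbb P_b$, the event
$$\mathcal C_i=\{T^N=u_i,\ W_{u_i}>0\}$$
is a box. Let $\rho_{b,l}$ be the density of $W_{u_l}$ on $\{T^N\ge u_l\}$. It is smooth, log-concave and at most $Ce^{-cx^2}$. It has mass at least $c$ on $[0,1]$.

**Lemma S.7 (Boxes).**

(a) The function $\log\mathbb P(A)$ is concave in the finite endpoints of $A$. Raising endpoints raises the conditional law of $(Z_{u_i})_i$ stochastically.

(b) We have $\Theta(A)\ge0$. Let the direction $e$ move each endpoint at speed at most $\epsilon$. Let the direction $g$ move both endpoints at $u_i$ at velocity $g(u_i)$, where $g(0)=0$. Then
$$|\partial_e\partial_g\log\mathbb P(A)|\le2\epsilon\operatorname{Lip}(g)\,\Theta(A).$$

(c) We have $|\partial_x\partial_b\log\rho_{b,l}(x)|\le\operatorname{Lip}(\mu)$. Consequently, for all $b,b'\in[-\bar b,\bar b]$,
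$$\rho_{b,l}(x)\ge ce^{-C|x|}\rho_{b',l}(x),\qquad\mathbb P_b(\mathcal C_i)\ge ce^{-C\lambda_i}\mathbb P_{b'}(\mathcal C_i).$$

*Proof.* Part (a) follows from (F1) and (F2).

Regard $F=\log\mathbb P(A)$ as a function of the finite endpoints and of the starting point of $Z$. Index these variables by $\alpha$, and let $u_\alpha$ be the time of variable $\alpha$. The Gaussian transition densities and the indicators of the constraints have the property in (F2). So $\omega_{\alpha\alpha'}=\partial_\alpha\partial_{\alpha'}F\ge0$ for $\alpha\ne\alpha'$. Since $F$ is invariant under a common translation,
$$-\partial_e\partial_gF=\sum_{\{\alpha,\alpha'\}}\omega_{\alpha\alpha'}(e_\alpha-e_{\alpha'})(g_\alpha-g_{\alpha'}).\tag{S.7}$$

Let $\chi_l$ be the direction that moves all variables at times $\ge u_l$ at unit speed. This is equivalent to shifting the $l$th increment, so
$$-\partial_{\chi_l}^2F=\frac{1-\operatorname{Var}(z_l\mid A)}{u_l-u_{l-1}}\ge0.$$
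By (S.7), $|\partial_e\partial_{\chi_l}F|\le2\epsilon(-\partial_{\chi_l}^2F)$. Writing $g=\sum_l(g(u_l)-g(u_{l-1}))\chi_l$ proves (b).

For (c), let $F$ instead be the log density of $Z_{u_l}$ on the box, with the terminal value as one more variable, denoted $*$. Then (S.7) gives
$$\partial_x\partial_b\log\rho_{b,l}=\sum_\alpha\omega_{\alpha*}\big(\mu(u_l)-\mu(u_\alpha)\big).$$
The Cameron–Martin formula for a linear drift gives $\sum_\alpha\omega_{\alpha*}(u_l-u_\alpha)=1$. This proves the derivative bound. The density comparison follows because both densities have mass between $c$ and $1$ on $[0,1]$.

A log-concave law has nonincreasing mean excess, so $\mathbb E_{b'}[W_{u_i}\mid\mathcal C_i]\le\lambda_i+C$. Integrating the density comparison and applying Jensen's inequality gives the last claim. ∎

Given a solution, we now choose the levels $\lambda_i$ successively so that $\mathbb P(T^N\le u_i)=\mathbb P(T\le u_i)$. As in Lemma S.6,
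$$\lambda_i^2\ge cL(u_i),\qquad\frac{c}{NL(u_i)}\le\mathbb P(\mathcal C_i)\le\frac{C}{NL(u_i)}.\tag{S.8}$$
Put $a_i=\mathbb E[b\mid\mathcal C_i]$. Let $\lambda^N$ and $a^N$ be the step functions equal to $\lambda_i$ and $a_i$ on cell $i$.

**Lemma S.8 (Grid approximation).**

(a) $\sup_s\mathbb P(\{T\le s\}\triangle\{T^N\le s\})\le CN^{-1/12}$.

(b) $|\lambda^N-\Lambda|\le CN^{-c}$ outside a set of length $CN^{-c}$.

(c) The function $a$ is within $CN^{-c}$ in $L^1$ of the averages of $a^N$ over consecutive blocks of length $N^{-1/100}$.

(d) For each $\eta>0$ there are $r,c_\eta>0$ such that the following holds for all large $N$ and all $|b|\le\bar b$. If $\rho_{b,l}(x)\ge\eta$ and $|u_i-u_l|\le r$, then for both signs
$$\mathbb P_b\big(T^N>u_i,\ \pm(W_{u_i}-x)>r\big)\ge c_\eta.$$

*Proof.* (a) Let $T^\theta$ be the hitting time of $\Lambda+\theta$, for small $\theta>0$. We first show that the laws of $T$ and $T^\theta$ are within $C\sqrt\theta$ in total variation. Put
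$$O_s=\sqrt\theta\int_{(s-\sqrt\theta)_+}^s\operatorname{sgn}W_u\,du.$$
This process is adapted, with $|O|\le\theta$ and $|O'|\le2\sqrt\theta$. By Girsanov's theorem and Pinsker's inequality, the laws of $W$ and $W+O$ are within $C\sqrt\theta$. Outside an event of probability $C\sqrt\theta$, we have $O_s=\theta\operatorname{sgn}W_s$ whenever $s\ge s_\circ$ and $|W_s|\ge\frac12\inf\Lambda$. Then $W+O$ hits $\Lambda+\theta$ exactly when $W$ hits $\Lambda$.

Let $\epsilon=N^{-1/3}$, and let $\bar\lambda_i$ be the minimum of $\Lambda+\theta$ over the closed cell $i$. By averaging, choose $\theta\in(0,N^{-1/6}]$ so that $\mathcal E=\{i:|\lambda_i-\bar\lambda_i|\le\epsilon\}$ has at most $2N^{5/6}$ elements. Put $\mathcal U=\{i:\lambda_i>\bar\lambda_i+\epsilon\}$. Let $K$ and $K'$ be the cell indices of $T^\theta$ and $T^N$.

Outside an event of probability $o(1/N)$, $W$ oscillates by at most $\epsilon$ on every cell. Then $K'\in\mathcal U$ implies $K\le K'$, and $K\notin\mathcal U\cup\mathcal E$ implies $K'\le K$. So the disjoint events $\{K\le i<K'\}$ and $\{K'\le i,\ K'\in\mathcal U\}$ both lie in $\{K\le i,\ K\in\mathcal U\cup\mathcal E\}$. The laws of $K$ and $K'$ are within $C\sqrt\theta$, whence
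$$\mathbb P(K\le i<K')\le C\sqrt\theta+\mathbb P(K'\in\mathcal E)+o(1/N)\le CN^{-1/12}.$$
Closeness of the two laws gives the same bound for $\mathbb P(K'\le i<K)$. Finally, $\mathbb P(T\le s<T^\theta)\le C\theta$ by (F7).

(b) Put $\eta=N^{-1/100}$, and divide time into blocks of length $\eta$. On a block $[u,u+\eta]$, (S.6) bounds the oscillation of $\Lambda$ by $\Lambda(u)-\Lambda(u+\eta)+C\eta^{1/4}$. These bounds telescope. So, apart from blocks of total length $C\eta^{1/8}$, the oscillation is at most $\eta^{1/8}$ on a block and on both of its neighbors. Call such blocks *good*.

Call a path *typical* if $W$ oscillates by at most $\eta^{1/3}$ over intervals of length $3\eta$, and either $T=T^N=\infty$ or $|T-T^N|\le N^{-1/24}$. By (a), atypical paths have probability at most $CN^{-1/24}$.

Let $u_i$ lie in a good block. Some typical path has $T$ in the second half of the next block, because that event has probability at least $c\eta/\log N$. This path has $T^N>u_i$, so $\lambda_i\ge\Lambda(u_i)-C\eta^{1/8}$. If some typical path has $T^N=u_i$, then also $\lambda_i\le\Lambda(u_i)+C\eta^{1/8}$. By (S.8), the cells with no such path have total length at most $CN^{-1/24}\log N$.

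(c) By Lemma S.7(c), the functions $x\mapsto\mathbb E[b\mid T^N\ge u_l,W_{u_l}=x]$ are odd and uniformly Lipschitz. Letting the grid size tend to infinity in (a) shows that $\mathbb E[b\mid T>u,W_u=x]$ has a version $\alpha_u(x)$ with the same properties.

Let $I=(u,u+\eta]$ be a good block, and let $\zeta=\operatorname{sgn}W_T$. On $\{T\in I\}$ we have $|W_u-\zeta\Lambda(u)|\le C\eta^{1/8}$, except with probability smaller than any power of $\eta$. With the same kind of exception, removing the drift of $W$ on $I$ changes the likelihood by a factor $1+O(\eta^{1/3})$. Without that drift, $b$ is independent of the path on $I$ given $T>u$ and $W_u$. So, uniformly over functions $|\chi|\le1$,
$$\mathbb E[b\zeta\chi(T);T\in I]=\alpha_u(\Lambda(u))\,\mathbb E[\chi(T);T\in I]+O(\eta^{9/8}).$$
That is, $\int_I|a-\alpha_u(\Lambda(u))|\,J\le C\eta^{9/8}$.

Typical paths have the same sign at $T$ and $T^N$, so $|\int_I(a-a^N)J|\le CN^{-1/24}$. On $I$, the density $J$ is constant up to a factor $1+O(\eta^{1/8})$ and is at least $c/\log N$. Summing over good blocks, and using $|a|,|a^N|\le\bar b$ on the others, proves (c).

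(d) By log-concavity, $\rho_{b,l}\ge\min\{\eta,c\}$ on an interval of length at least $c$ that contains $x$. Lemma S.7(c) gives a lower bound there for the mixture over $b$. By (a) and the uniform continuity of $\rho$, the function $\rho$ is then bounded below on a neighborhood of $(u_l,x)$ whose size depends only on $\eta$. Applying (a) and Lemma S.7(c) in the reverse direction proves the claim. ∎

Now take two solutions, distinguished by a tilde, and restrict them to their common interval. Put
$$D(s)=\int_0^s|\mu'-\tilde\mu'|\,du.$$

**Lemma S.9 (Comparison of barriers).** For all large $N$, $|\lambda_i-\tilde\lambda_i|\le CD(u_i)$ for every $i$. Also $|\Lambda-\tilde\Lambda|\le CD$ almost everywhere.

*Proof.* Fix $b$ and $l\le i$. The function $\psi=-\rho_{b,l}'/\rho_{b,l}$ is increasing. Raising all endpoints of $\mathcal C_i$ at times $\ge u_l$ changes $\log\mathbb P_b(\mathcal C_i)$ at rate $-v_l$, where $v_l=\mathbb E_b[\psi(W_{u_l})\mid\mathcal C_i]$. We need three estimates.

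First, $v_l\ge-C$. Indeed, the law given $\mathcal C_i$ dominates the law given $\{T^N\ge u_i\}$. So the negative part of $\psi$ contributes at most $\int|\rho'_{b,l}|/\mathbb P_b(T^N\ge u_i)\le C$.

Second, lowering all lower endpoints before time $u_i$ raises $\log\mathbb P_b(\mathcal C_i)$ at rate at most $C$. By concavity, it suffices to show that raising them by a small constant costs at most a constant factor. By the same domination, that factor is at least the probability that $W$ stays in a small fixed neighborhood of zero.

Third, for every $K_1$ there is $h>0$ such that $v_l\ge K_1$ whenever $u_i-u_l\le h$ and $N$ is large. To see this, let $x$ solve $\psi(x)=K_2$. Between the mode and $x$, $\log\rho_{b,l}$ falls at rate at most $K_2$. The Gaussian upper bound then forces $x$ to be bounded and $\rho_{b,l}(x)\ge\eta(K_2)>0$. By Lemma S.8(d), $\lambda_i>x+r$, and the box $\{T^N\ge u_i,W_{u_i}>x+r\}$ has probability at least $c_\eta$. The law given $\mathcal C_i$ dominates the law given this box. For small $h$,
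$$\mathbb P_b(W_{u_l}<x\mid\mathcal C_i)\le\mathbb P_b(W_{u_i}-W_{u_l}>r)/c_\eta\le1/2.$$
So $v_l\ge K_2/2-C$, which exceeds $K_1$ for large $K_2$.

For $\epsilon>0$ put $\delta^\epsilon(s)=2^{s/h}(\epsilon+2\bar bD(s))$. Write $\delta_i=\delta^\epsilon(u_i)$ for $i\ge1$ and $\delta_0=0$. For a constant $K$ to be chosen, suppose that
$$|\log(\tilde J/J)|\le K\delta^\epsilon\quad\text{almost everywhere}.\tag{S.9}$$
We claim that $|\lambda_i-\tilde\lambda_i|\le\delta_i$ for all $i$, provided $K_1$ is large in terms of $K$.

Otherwise take the first failure, say $\tilde\lambda_i>\lambda_i+\delta_i$. Let $g_l=\delta_l+b(\mu-\tilde\mu)(u_l)$. Its increments lie between $1/2$ and $3/2$ times those of $\delta_l$. Raise the endpoints of $\mathcal C_i$ by $g$, and then lower the lower endpoints before $u_i$ by $2\delta_i$. The resulting box contains $\tilde{\mathcal C}_i$. The increments of $\delta_l$ with $u_l\ge u_i-h$ sum to at least $\delta_i/2$. By concavity and the three estimates,
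$$\log\frac{\mathbb P_b(\tilde{\mathcal C}_i)}{\mathbb P_b(\mathcal C_i)}\le C\delta_i-\sum_{l\le i}(g_l-g_{l-1})v_l\le(C-K_1/4)\,\delta_i\le-2K\delta_i$$
for every $b$. But (S.9) and the choice of the levels give $\mathbb P(\tilde{\mathcal C}_i)\ge e^{-K\delta_i}\mathbb P(\mathcal C_i)$. This contradiction proves the claim.

By Lemma S.8(b), the claim gives $|\Lambda-\tilde\Lambda|\le\delta^\epsilon$ almost everywhere. Since $1-\tau(s)=\exp(-\int_{s_\circ}^s\Lambda^{-2})$, (S.5) yields $|\log(\tilde J/J)|\le C_3\delta^\epsilon$, with $C_3$ independent of $K$ and $h$. Take $K=2C_3$. Then (S.9) for $\epsilon$ implies (S.9) for $\epsilon/2$. It holds for large $\epsilon$ by (S.6), hence for all $\epsilon>0$. The required size of $N$ does not depend on $\epsilon$, so we may let $\epsilon\downarrow0$. ∎

*Proof of Proposition 3.1.* Let $s^*=\sup\{s:D(s)=0\}\ge s_\circ$, and suppose that $s^*$ is below the common terminal time. We show that $D(s^*+h/2)=0$ for small $h>0$, a contradiction. Below, $s$ is a grid point in $(s^*,s^*+h]$, sums run over $s^*<u_i\le s$, and $o_h(1)$ tends to zero with $h$ uniformly in large $N$.

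By Lemma S.9 and (F7), $|V-\tilde V|+|\tau-\tilde\tau|\le CD$. So (S.5) gives $|\mu'-\tilde\mu'|\le C(|a-\tilde a|+D)$. The two grid systems coincide up to $s^*$. By Lemma S.8(c),
$$D(s)\le ChD(s)+CN^{-c}+\frac CN\sum_i|a_i-\tilde a_i|.\tag{S.10}$$
We compare both systems with a hybrid, marked by a hat, that has drift $\mu$ and levels $\tilde\lambda$.

*Changing the drift.* We claim that, uniformly in $b$,
$$\sum_iL(u_i)\,\big|\mathbb P_b(\hat{\mathcal C}_i)-\mathbb P_b(\tilde{\mathcal C}_i)\big|\le o_h(1)D(s).\tag{S.11}$$
Replace the increments of $\tilde\mu$ by those of $\mu$ one at a time, from last to first. The $l$th replacement translates $\tilde\rho_{b,l}$ by some $d_l=O(1/N)$. We have $\sum_l|d_l|\le\bar bD(s)$, and $d_l=0$ for $u_l\le s^*$.

Since $L(u_i)\le C\tilde\lambda_i^2$, Cauchy–Schwarz bounds the contribution of this replacement by
$$C|d_l|\int|\tilde\rho_{b,l}'(x)|\,(1+x^2)\,H(x)^{1/2}\,dx.$$
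Here $H(x)$ is the largest probability of stopping by time $s$, starting within $|d_l|$ of $x$ at time $u_l$. The integral over $\{\tilde\rho_{b,l}<\eta\}$ tends to zero with $\eta$, by unimodality and the Gaussian upper bound. Elsewhere, Lemma S.8(d) shows that the levels exceed $|x|+r$ up to time $s$, so $H(x)\le Ce^{-cr^2/h}$. This proves (S.11).

By (S.8) and (S.11), $N^{-1}\sum_i|\hat a_i-\tilde a_i|\le o_h(1)D(s)$. The cells with $\mathbb P(\hat{\mathcal C}_i)<\mathbb P(\tilde{\mathcal C}_i)/2$ also have total length at most $o_h(1)D(s)$. Discard them. Discard as well the cells with $\max\{\lambda_i,\tilde\lambda_i\}>C\sqrt{L(u_i)}$, whose total length is at most $CN^{-c}$ by Lemma S.8(b).

*Changing the levels.* Let $\mathbb P_{b,\theta}$ and $\Theta_{b,\theta}$ refer to drift $\mu$ and levels $(1-\theta)\lambda+\theta\tilde\lambda$, for $0\le\theta\le1$. On the retained cells, parts (a) and (c) of Lemma S.7 give
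$$\mathbb P_{b,\theta}(\mathcal C_i)\ge\min\{\mathbb P_b(\mathcal C_i),\mathbb P_b(\hat{\mathcal C}_i)\}\ge\frac{ce^{-C\sqrt{L(u_i)}}}{NL(u_i)}\ge\frac{c\,(u_i-s_\circ)^{1/4}}N.$$
A posterior mean of the bounded variable $b$ changes by at most a constant times the oscillation in $b$ of the change in log likelihood. Hence
$$|a_i-\hat a_i|\le C\int_0^1\!\!\int_{-\bar b}^{\bar b}\big|\partial_b\partial_\theta\log\mathbb P_{b,\theta}(\mathcal C_i)\big|\,db\,d\theta.$$
By Lemmas S.7(b) and S.9, on the retained cells $N^{-1}|a_i-\hat a_i|\le CD(u_i)A_i$, where
$$A_i=(u_i-s_\circ)^{-1/4}\int_0^1\!\!\int_{-\bar b}^{\bar b}\mathbb P_{b,\theta}(\mathcal C_i)\,\Theta_{b,\theta}(\mathcal C_i)\,db\,d\theta.$$
For small $h$, (S.10) therefore becomes
$$D(s)\le CN^{-c}+C\sum_iA_iD(u_i).\tag{S.12}$$

*Summing the coefficients.* Fix $b$ and $\theta$, and drop them from the notation. The box $G=\{T^N>s^*\}$ is partitioned into the boxes $\mathcal C_i$, their counterparts with $W_{u_i}<0$, and $\{T^N>s\}$. Summing over this partition,
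$$\sum_A\mathbb P(A)\Theta(A)=\mathbb P(G)\big(N-\mathbb E[|z|^2\mid G]\big)+\sum_A\mathbb P(A)\,\big|\mathbb E[z\mid A]\big|^2.$$

The first term on the right vanishes if $s^*=s_\circ$. In general, $N-\mathbb E[|z|^2\mid G]$ is the derivative at $t=1$ of $t\mapsto\log\mathbb P(z\in tG)$. This function is concave by (F1), nonpositive, and at least $-C$ at $t=1/2$ by the small ball bound. So the first term is at most $C$.

By (F6), the second term is at most $C(\varpi+1/N)\log N+C\mathbf 1(s^*>s_\circ)$, where $\varpi=\mathbb P(s^*<T^N\le s)$. The box $G$ does not depend on $\theta$, and $\mathbb P(T^N>s)$ is log-concave in $\theta$. So $\varpi$ is largest at $\theta=0$ or $\theta=1$. There, the Cameron–Martin formula and Cauchy–Schwarz compare it with the corresponding probability for one of the two solutions. This gives $\varpi\le C(s-s^*+1/N)^{1/2}$.

If $s^*=s_\circ$, summing over dyadic ranges of $u_i-s_\circ$ gives $\sum_iA_i\le Ch^{1/4}\log N$. If $s^*>s_\circ$, the weights $(u_i-s_\circ)^{-1/4}$ are bounded. In both cases
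$$\sum_iA_i\le C+o_h(1)\log N.$$
Substitute $D(u_i)\le D(u_{i-1})+C/N$ in (S.12) and apply the discrete Gronwall inequality. We obtain
$$D(s^*+h/2)\le CN^{-c+o_h(1)}\log N,$$
where $c$ does not depend on $h$. Fix $h$ small and let $N\to\infty$ to reach the contradiction.

Thus $\mu=\tilde\mu$ on the common interval, and $\tau=\tilde\tau$ there by Lemma S.9. Since $\tau$ is strictly increasing, the terminal times agree. ∎

### S.5 Proofs for Section 4

*Proof of Theorem 4.1.* Let $\mathbf v$ be $\mathbf y$ or $\mathbf f$. By Theorem 3.2, applied to $m$ and to $p$, the first term on the right of (2) differs from $\|\mathbf v-\hat{\mathbf f}_k\|^2$ by a quantity that tends to zero in $L^1$. By Theorem 3.3, the nonnegative subtracted term is at least $(1-1/B)\Delta$ with probability tending to one. This proves both inequalities for finite $B$, in probability and in expectation.

For $B=\infty$, the two terms become the conditional expectations, given the data, of $\|\mathbf v-\check{\mathbf f}_{k,m}\|^2$ and $\frac12\|\check{\mathbf f}_{k,m}-\check{\mathbf f}'_{k,m}\|^2$. The same argument applies.

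By linearity, $\operatorname{df}(\hat{\mathbf f}_{k,m,B})=\operatorname{df}(\check{\mathbf f}_{k,m})$, so the last claim follows from Theorem 3.2. ∎

*Proof of Corollary 4.2.* Apply (G) with $\kappa=\bar\kappa$. By Cauchy–Schwarz, $\|\hat{\mathbf f}_{k_n}\|^2=1/s_0-1/s_{k_n}\le C\sqrt{k_n/n}$ with probability tending to one. If $k_n/n\to0$ along a subsequence, the error of FS therefore tends to $\phi\,\mathbb E[b^2]$, which is excluded. So every subsequence has a further one along which $k_n/n$ has a positive limit, and Theorem 4.1 applies along it. This proves that the liminf is positive.

For the last claim, take $\kappa=\bar\kappa$. The bound $\mathbb P(|W_s|<\Lambda(s))\ge1-\bar\kappa/\phi$ gives $\Lambda^2\ge(1-\bar\kappa/\phi)^2s_\circ$. By (S.5), $S\ge(1+c)s_\circ$ with $c=\bar\kappa(1-\bar\kappa/\phi)^2$. By the triangle inequality, the limiting prediction error is at most
$$\bigg(\sqrt{\frac{\sigma^2+\phi\,\mathbb E[b^2]}{1+c}}+\sigma\bigg)^2.$$
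This is below $\phi\,\mathbb E[b^2]$ when the SNR is large enough in terms of $c$. ∎
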